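\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{mdframed}
\usepackage{hyperref}

\newmdtheoremenv{boxedtheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title{An Elementary Analysis of Multi-Objective Reinforcement Learning with Generative Models}
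\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In multi-objective reinforcement learning (MORL), one set of samples has to serve every preference over $m$ objectives. \citet{zhou2020provable} showed that model-based envelope value iteration estimates the optimal action values to accuracy $\epsilon$, for all preferences at once, from $\tilde O(mSA/((1-\gamma)^3\epsilon^2))$ calls to a generative model. Their proof imports the variance analysis of \citet{azar2013minimax}. We give a short, self-contained proof in which no variance appears. We compare the iterates with $\log(1+\lambda Q^*)$ for a small $\lambda$ of either sign. The statistical part of the argument then consists of Markov's inequality, concavity of the logarithm, and one induction. The proof gives explicit constants and covers every $\epsilon\le 1/(1-\gamma)$.
\end{abstract}

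\section{Introduction}

A decision maker often has to collect data before knowing how its objectives will be weighed. A delivery service, for example, may simulate its network today and settle the trade-off between time and fuel later. This creates two difficulties for reinforcement learning (RL).

First, the learned values must be accurate for a continuum of preferences simultaneously. \citet{zhou2020provable} obtained such a guarantee for \emph{model-based envelope value iteration (model-based EVI)}, which runs the envelope update of \citet{yang2019generalized} on an estimated transition model. They handled the continuum by a covering argument.

Second, sampling errors accumulate over the effective horizon $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Hoeffding's inequality and contraction give a sample size proportional to $H^4$. Reducing this to $H^3$ is the hard part of the theorem, and \citet{zhou2020provable} take it from \citet[Lemma 8]{azar2013minimax}. Behind that lemma are an error decomposition along two optimal policies, Bernstein's inequality, a Bellman equation for the variance of the return, and a comparison of true and empirical variances, which itself needs a preliminary error bound. We therefore ask:
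\begin{center}
\textit{Can the $H^3$ guarantee for model-based EVI be proved without analyzing variances?}
\end{center}

\paragraph{Our contributions}
We show that it can. We prove the main theorem of \citet{zhou2020provable} for the same algorithm, the same error measure and the same logarithmic factors. Apart from elementary calculus and probability, the only fact we quote is the Bellman optimality equation.

The main step is Lemma~\ref{lem:log}. For $f(x)=\log(1+\lambda x)$, Markov's inequality shows that the sample average of $f(V^*)$ rarely exceeds $f$ of the true mean of $V^*$ by much, and the slack does not depend on the distribution. Concavity then makes $f(Q^*)$ an approximate one-sided solution of the empirical Bellman equation, scaled by $\lambda$. An induction bounds the iterates from above when $\lambda>0$ and from below when $\lambda<0$. This replaces all the ingredients listed above. We also dispense with the fixed-point theory of the envelope operator, by observing in Lemma~\ref{lem:envelope} that the algorithm performs ordinary value iteration along each preference.

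\paragraph{Notation}
Bold letters denote vectors in $\RR^m$ and $\RR^m$-valued functions, and $\one$ is the all-ones vector. Inequalities between functions hold pointwise, and $f(V)$ denotes the composition $f\circ V$. We write $\cB=\{\wb\in\RR^m:\|\wb\|_1\le1\}$ and $H=1/(1-\gamma)$, so that $1+\gamma H=H$. Logarithms are natural, and $\tilde O(\cdot)$ omits logarithmic factors.

\section{Related Work}

We discuss earlier proofs for one and for several objectives, and then the sources of our technique.

\paragraph{Single-objective analyses}
The $H^3$ rate for estimating $Q^*$ is due to \citet{azar2013minimax}. A streamlined proof is given by \citet[Chapter 2]{agarwal2022book}. It still uses Bernstein's inequality, a total variance bound and a transfer of variances between the two models. \citet{agarwal2020model}, \citet{li2020breaking} and \citet{zurek2024plugin} obtained guarantees for the learned policy over wider ranges of $\epsilon$, using auxiliary absorbing models. \citet{zurek2026bracketing} recently proved policy and value bounds with the logarithmic factor $\log(SA/\delta)$ for all $\epsilon\le H$. They simplify the error decomposition so that two Bernstein-type inequalities suffice, one of which needs a leave-one-out argument. These policy guarantees go beyond the value estimation problem treated here.

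\paragraph{Multi-objective analyses}
\citet{yang2019generalized} introduced the envelope operator. The algorithm and the theorem studied here are those of \citet{zhou2020provable}, and our last step, from a finite grid of preferences to all of them, is their covering argument. For preferences in the simplex, \citet{wang2026near} showed that near-optimal policies can be learned with $\min\{S,\log(em)\}$ in place of $m$, at the cost of further logarithms in the other parameters. That proof combines chaining, Bernstein inequalities, a Bellman variance bound and absorbing states.

\paragraph{Related techniques}
The closest precedent for our induction is the quasi-optimism analysis of \citet{lee2025minimax} for episodic regret. They use Freedman's inequality with a free parameter and absorb the resulting variance into an induction hypothesis that is quadratic in $V^*$. Similarly, \citet{chen2026optimal} control accumulated Bernstein errors in a model-free algorithm by an explicit function of the values that satisfies a Bellman inequality. Our concentration step is the fixed-sample form of the betting argument for bounded means; see \citet{waudby2024betting}, and \citet{catoni2012challenging} for a related use of logarithms. What we add is to use the logarithm from the betting argument as the comparison function in the induction, so that there is no variance term to absorb.

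\section{Preliminaries}

\paragraph{Discounted multi-objective Markov decision processes (MOMDPs)}
An MOMDP has finite state and action spaces $\cS$ and $\cA$ of sizes $S$ and $A$, a discount factor $\gamma\in[0,1)$, a known reward $\rb:\cS\times\cA\to[0,1]^m$, an unknown transition kernel $\PP$, and a nonempty set of preferences $\Omega\subseteq\RR^m$. For a scalar or vector function $V$ on $\cS$, put $[\PP V](s,a)=\sum_{s'}\PP(s'|s,a)V(s')$. A policy $\pi:\cS\to\cA$ has action values
\[
\Qb^\pi(s,a)=\EE\Big[\sum_{t\ge0}\gamma^t\rb(s_t,a_t)\,\Big|\,s_0=s,\ a_0=a,\ a_t=\pi(s_t)\text{ for }t\ge1\Big]\in[0,H]^m .
\]
For $\wb\in\RR^m$ define the scalar functions
\[
r_\wb=\wb^\top\rb,\qquad Q^*_\wb(s,a)=\max_\pi\wb^\top\Qb^\pi(s,a),\qquad V^*_\wb(s)=\max_aQ^*_\wb(s,a).
\]
The Bellman optimality equation \citep[Chapter 6]{puterman1994} for the reward $r_\wb$ states that
\begin{equation}\label{eq:bellman}
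Q^*_\wb=r_\wb+\gamma\,\PP V^*_\wb .
\end{equation}

\paragraph{Problem statement}
A multi-objective $Q$-function (MOQ) is a map $\Qb:\cS\times\cA\times\Omega\to\RR^m$. The optimal MOQ $\Qb^*(s,a;\wb)$ is any vector $\Qb^\pi(s,a)$ that attains the maximum above, so $\wb^\top\Qb^*(s,a;\wb)=Q^*_\wb(s,a)$. The task is to estimate $\Qb^*$ in the pseudometric
\[
d(\Qb,\Qb')=\sup_{s\in\cS,\,a\in\cA,\,\wb\in\Omega}\big|\wb^\top\Qb(s,a;\wb)-\wb^\top\Qb'(s,a;\wb)\big| .
\]

\paragraph{The envelope filter \citep{yang2019generalized}}
Among all the vectors that an MOQ stores at a state, the filter $\cH$ selects the best one for a given preference:
\begin{equation}\label{eq:filter}
[\cH\Qb](s;\wb)=\Qb(s,\bar a;\bar\wb),\qquad
(\bar a,\bar\wb)\in\operatorname*{arg\,max}_{a\in\cA,\ \wb'\in\Omega}\wb^\top\Qb(s,a;\wb').
\end{equation}
Ties are broken arbitrarily. Lemma~\ref{lem:envelope} shows that the maximum is attained at every step of the algorithm below, even if $\Omega$ is not compact.

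\section{Model-based envelope value iteration (model-based EVI)}

Algorithm~\ref{alg:evi} restates the method of \citet{zhou2020provable}, which has two phases.

\paragraph{Data collection phase}
At each pair $(s,a)$, the generative model supplies $N$ independent draws from $\PP(\cdot|s,a)$. Their empirical distribution is denoted by $\hP(\cdot|s,a)$.

\paragraph{Evaluation phase}
Starting from a constant MOQ, the algorithm repeatedly applies the operator
\begin{equation}\label{eq:operator}
[\hat\cT\Qb](s,a;\wb)=\rb(s,a)+\gamma\sum_{s'}\hP(s'|s,a)\,[\cH\Qb](s';\wb).
\end{equation}
The same samples are used in every iteration.

\begin{algorithm}[ht]
\caption{Model-based EVI \citep{zhou2020provable}}\label{alg:evi}
\begin{algorithmic}[1]
\REQUIRE $\cS$, $\cA$, $\gamma$, $\rb$, $\Omega$, a generative model, and integers $N$, $T$.
\STATE Draw $N$ next states at every $(s,a)$ and form $\hP$.
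\STATE Set $\Qb_0(s,a;\wb)\leftarrow H\one$ for all $s$, $a$, $\wb$.
\FOR{$t=1,\dots,T$}
\STATE $\Qb_t\leftarrow\hat\cT\Qb_{t-1}$
\ENDFOR
\RETURN $\Qb_T$
\end{algorithmic}
\end{algorithm}

The following guarantee is proved in full in Appendix~\ref{app:proof}.

\begin{boxedtheorem}\label{thm:main}
Let $\Omega\subseteq\{\wb:\|\wb\|_1\le1\}$, $\epsilon\in(0,1/(1-\gamma)]$ and $\delta\in(0,1)$. If
\[
N\ge\frac{72\,m}{\epsilon^2(1-\gamma)^3}\log\frac{30\,mSA}{\delta(1-\gamma)\epsilon},
\qquad
T\ge\frac1{1-\gamma}\log\frac{9}{(1-\gamma)\epsilon},
\]
then the output of Algorithm~\ref{alg:evi} satisfies $d(\Qb_T,\Qb^*)\le\epsilon$ with probability at least $1-\delta$.
\end{boxedtheorem}

Taking $\epsilon<1$ gives Theorem 1 of \citet{zhou2020provable}, with $(c_1,c_2,c_3,c_4)=(72,30,1,9)$. Their hypothesis that $\hP\to\PP$ is not needed.

\begin{remark}
The exponent $3$ arises as follows. In units of value, one backup in our comparison loses $L/(|\lambda|N)$ to sampling, where $L$ is the logarithm from the union bound. It loses a further $2|\lambda|H$ to the curvature of $f$. The second loss is proportional to $H$, and not $H^2$, because concavity lets us discount for free and the reward then shifts the argument of $f$ by at most $1$. Balancing the two losses and summing over the horizon gives $\sqrt{8H^3L/N}$.
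\end{remark}

\begin{remark}
For a single objective, letting $t\to\infty$ in Lemma~\ref{lem:log} shows that the optimal action-value function $\hat Q^*$ of the empirical model satisfies
\[
\|\hat Q^*-Q^*\|_\infty\le\sqrt{\frac{8\log(2SA/\delta)}{(1-\gamma)^3N}}
\]
with probability at least $1-\delta$, for every $N\ge1$. A bound of this form is already known. \citet{zurek2026bracketing} obtain $37\sqrt{H^3\log(16SA/\delta)/N}$, together with a policy guarantee that we do not prove.
\end{remark}

\begin{remark}
The original proof quotes from \citet{yang2019generalized} that the envelope operator is a $\gamma$-contraction in $d$. For arbitrary pairs of MOQs this is false. Take one state, one action, $\gamma>0$, $\rb=\zero$, and let $\Omega=\{\eb_1,\eb_2\}$ be the standard basis of $\RR^2$. Let $\Qb(\eb_1)=\eb_2$, $\Qb(\eb_2)=\eb_1$ and $\Qb'=\zero$. Then $d(\Qb,\Qb')=0$, whereas $[\hat\cT\Qb](\eb_i)=\gamma\eb_i$ and $\hat\cT\Qb'=\zero$ give $d(\hat\cT\Qb,\hat\cT\Qb')=\gamma$. Lemma~\ref{lem:envelope} shows that the iterates never behave like this $\Qb$, so the theorem is unaffected.
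\end{remark}

\section{Conclusion}

We have proved the $\tilde O(mSA/((1-\gamma)^3\epsilon^2))$ sample bound and the $\tilde O(1/(1-\gamma))$ iteration bound for model-based EVI by comparing its iterates with a logarithm of the optimal value. The argument needs no variance estimate and no optimal policy of the empirical model. We leave open whether it can also shorten the proofs of the policy guarantees in \citep{zurek2026bracketing,wang2026near}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

For every $\wb\in\cB$, whether or not it lies in $\Omega$, define ordinary value iteration on the empirical model by
\begin{equation}\label{eq:vi}
Q_{0,\wb}=H\,\wb^\top\one,\qquad
V_{t,\wb}(s)=\max_aQ_{t,\wb}(s,a),\qquad
Q_{t+1,\wb}=r_\wb+\gamma\,\hP V_{t,\wb}.
\end{equation}
For all $\wb,\ub\in\cB$ and $t\ge0$ we have
\begin{equation}\label{eq:lip}
|r_\wb-r_\ub|\le\|\wb-\ub\|_1,\qquad
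|Q^*_\wb-Q^*_\ub|\le H\|\wb-\ub\|_1,\qquad
|Q_{t,\wb}-Q_{t,\ub}|\le H\|\wb-\ub\|_1 .
\end{equation}
The first bound holds since $\rb\in[0,1]^m$. The second holds since $\Qb^\pi\in[0,H]^m$ and maxima preserve Lipschitz constants. The third follows by induction from \eqref{eq:vi} and $1+\gamma H=H$. Taking $\ub=\zero$ gives $|r_\wb|\le1$ and $|Q^*_\wb|,|Q_{t,\wb}|\le H$.

Our first lemma identifies the algorithm with \eqref{eq:vi}.

\begin{lemma}\label{lem:envelope}
For every $t\ge0$, the iterate $\Qb_t$ is well defined, and for all $(s,a)$ and $\wb,\wb'\in\Omega$,
\[
\wb^\top\Qb_t(s,a;\wb')\le Q_{t,\wb}(s,a),\qquad\text{with equality if }\wb'=\wb .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:envelope}]
At $t=0$ both sides equal $H\wb^\top\one$. Suppose the claim holds at $t$. Then the maximum in \eqref{eq:filter} for $\Qb_t$ is attained at $\wb'=\wb$ and equals $V_{t,\wb}(s)$. For any $\wb'\in\Omega$, the vector $[\cH\Qb_t](s;\wb')$ is one of the candidates in this maximum. Hence $\wb^\top[\cH\Qb_t](s;\wb')\le V_{t,\wb}(s)$, with equality if $\wb'=\wb$. Substituting this into \eqref{eq:operator} and comparing with \eqref{eq:vi} gives the claim at $t+1$.
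\end{proof}

The second lemma contains the statistical argument.

\begin{lemma}\label{lem:log}
Fix $\wb\in\cB$ and $L>0$. With probability at least $1-2SAe^{-L}$, for all $t\ge0$,
\[
\|Q_{t,\wb}-Q^*_\wb\|_\infty\le3H\gamma^t+\sqrt{8H^3L/N}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:log}]
We drop the subscript $\wb$. If $N<2HL$, the right side exceeds $2H$ and there is nothing to prove. Otherwise, let $\lambda$ be either of the numbers $\pm\sqrt{L/(2HN)}$, so that $L/N=2\lambda^2H$ and $|\lambda|H\le1/2$. Define
\[
f(x)=\log(1+\lambda x),\qquad x\in[-H,H].
\]
On this interval $1+\lambda x\ge1/2$, and $f$ is concave with $f(0)=0$ and $|f'|\le2|\lambda|$.

\emph{Markov's inequality.} Let $s_1,\dots,s_N$ be the samples drawn at $(s,a)$. They are independent and $V^*$ is deterministic, so the positive random variable
\[
\prod_{i=1}^N\frac{1+\lambda V^*(s_i)}{1+\lambda[\PP V^*](s,a)}
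\]
has mean $1$. It therefore exceeds $e^L$ with probability at most $e^{-L}$. Take logarithms and a union bound. With probability at least $1-2SAe^{-L}$, at every $(s,a)$ and for both signs of $\lambda$,
\begin{equation}\label{eq:markov}
\hP f(V^*)\le f(\PP V^*)+L/N=f(\PP V^*)+2\lambda^2H .
\end{equation}
We work on this event from now on.

\emph{Concavity.} We have
\begin{equation}\label{eq:concave}
\gamma f(\PP V^*)\le f(\gamma\PP V^*)=f(Q^*-r)\le f(Q^*)-rf'(Q^*)\le f(Q^*)-\lambda r+2\lambda^2H,
\end{equation}
where the first inequality uses concavity and $f(0)=0$, the equality is \eqref{eq:bellman}, and the second inequality is the tangent bound at $Q^*$. The last one holds since $|r|\le1$ and $|\lambda-f'(Q^*)|=\lambda^2|Q^*|/(1+\lambda Q^*)\le2\lambda^2H$.

\emph{Induction.} We claim that for all $t\ge0$,
\begin{equation}\label{eq:claim}
\lambda Q_t\le f(Q^*)+b_t,\qquad\text{where } b_t=3|\lambda|H\gamma^t+4\lambda^2H^2 .
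\end{equation}
This holds at $t=0$ because $|\lambda Q_0|\le|\lambda|H$ and $|f(Q^*)|\le2|\lambda|H$. Suppose it holds at $t$. If $\lambda>0$, both $x\mapsto\lambda x$ and $f$ are increasing, and we maximize each side of \eqref{eq:claim} over actions. If $\lambda<0$, both are decreasing, and we minimize. In either case we get $\lambda V_t\le f(V^*)+b_t$. Therefore
\[
\lambda Q_{t+1}=\lambda r+\gamma\,\hP(\lambda V_t)
\le\lambda r+\gamma\,\hP f(V^*)+\gamma b_t
\le f(Q^*)+4\lambda^2H+\gamma b_t
=f(Q^*)+b_{t+1},
\]
where the second inequality combines \eqref{eq:markov} and \eqref{eq:concave}, and the last equality uses $1+\gamma H=H$. This proves \eqref{eq:claim}.

Since $f(x)\le\lambda x$, it follows that $\lambda(Q_t-Q^*)\le b_t$ for both signs of $\lambda$. Hence
\[
|Q_t-Q^*|\le b_t/|\lambda|=3H\gamma^t+4|\lambda|H^2=3H\gamma^t+\sqrt{8H^3L/N}.\qedhere
\]
\end{proof}

It remains to apply Lemma~\ref{lem:log} on a grid of preferences.

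\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lceil6mH/\epsilon\rceil$, and let $\cG$ consist of the points of $\cB$ whose coordinates are integer multiples of $1/k$. Since $\epsilon\le H$, we have $|\cG|\le(2k+1)^m\le(15mH/\epsilon)^m$. Thus
\[
L:=\log\frac{2SA|\cG|}{\delta}\le m\log\frac{30\,mSAH}{\delta\epsilon}.
\]
The assumptions on $N$ and $T$ now give $\sqrt{8H^3L/N}\le\epsilon/3$ and $3H\gamma^T\le3He^{-T/H}\le\epsilon/3$. By Lemma~\ref{lem:log} and a union bound, with probability at least $1-\delta$,
\[
\|Q_{T,\ub}-Q^*_\ub\|_\infty\le2\epsilon/3\qquad\text{for all }\ub\in\cG .
\]
Given $\wb\in\Omega$, round each coordinate toward zero to obtain $\ub\in\cG$ with $\|\wb-\ub\|_1\le m/k\le\epsilon/(6H)$. On the event above, for all $(s,a)$,
\[
\big|\wb^\top\Qb_T(s,a;\wb)-\wb^\top\Qb^*(s,a;\wb)\big|
=\big|Q_{T,\wb}(s,a)-Q^*_\wb(s,a)\big|
\le\frac{2\epsilon}{3}+2H\|\wb-\ub\|_1\le\epsilon,
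\]
where the equality is Lemma~\ref{lem:envelope} and the first inequality uses \eqref{eq:lip}. Taking the supremum over $(s,a)$ and $\wb\in\Omega$ gives $d(\Qb_T,\Qb^*)\le\epsilon$.
\end{proof}

\end{document}
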